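# Topological identification of tree networks without consistent spectral estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a tree of linear dynamical systems from a single record of its outputs. The minimum spanning tree of the estimated coherence distances is shown to be eventually exact, with probability one, whenever the noises are stationary, pairwise independent, of finite variance and not perfectly predictable. No Gaussianity, ergodicity, mixing or spectral smoothness is needed. In this class the distances themselves admit no consistent estimator. We also show that neither independence nor unpredictability can be dropped, whatever procedure is used.

## I. Introduction

The links of a dynamical network often have to be inferred from passive observations. For trees, Materassi and Innocenti [1] proposed to weigh every pair of nodes by a distance built from the coherence function, and to extract the Minimum Spanning Tree (MST). They proved that the exact distances give the true topology. Innocenti [2] extended this to polytrees, where a node may have several parents. The main theorem of [1] concerns estimated distances, and it rests on the premise that spectral estimates converge as the horizon grows.

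Later work supplies that premise under additional hypotheses. Tan and Willsky [3] bound the sample complexity for Gaussian trees using Bartlett's estimator. Veedu, Deka and Salapaka [4] treat Gaussian acyclic networks with equal noise spectra and exponentially decaying covariances. Beyond the Gaussian case, Zheng and Lamperski [5] bound the error of Bartlett's estimator for $L$-mixing data. Tree identification without regularity conditions on the density is known for independent samples [6]. All the guarantees we know for the coherence MST first estimate the spectra accurately and then compare distances.

This paper shows that the first step is unnecessary. At the resolution of the estimator, the empirical noise spectra may be wrong. However, the data still behave like the *same tree* driven by noises with these wrong spectra, and unpredictability keeps the wrong spectra from degenerating. The inequalities that determine the MST therefore hold with a margin that does not vanish.

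The resulting theorem covers noncausal links of infinite order, long memory, infinite fourth moments, nonergodic noises and seasonal disturbances shared by all the nodes. It is an asymptotic statement for a fixed network: unlike [3], [4], it gives no rate.

Section II describes the model and the estimator. Section III proves the identification theorem. Section IV shows that the theorem cannot be obtained from convergence of the distances, and that its two hypotheses on the noises cannot be removed. Section V concludes.

**Notation:**

- $\lambda$: the measure $d\omega/2\pi$ on the circle $[-\pi,\pi)$;
- $F_x$: spectral measure of the process $x$;
- $\Phi_x,\Phi_{xy}$: densities, with respect to $\lambda$, of the absolutely continuous parts of the spectral and cross-spectral measures;
- $\mathcal I$: the $\sigma$-field of shift-invariant events;
- $(\cdot)^*$: conjugate transpose.

## II. Problem set up

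All processes are real, indexed by $\mathbb Z$ and jointly stationary in the strict sense, with zero mean and finite variance.

A *filter* is a complex Borel function with $G(-\omega)=G(\omega)^*$. The trigonometric polynomial $\sum_l g_le^{-\mathrm il\omega}$ maps $x$ to $\sum_l g_lx(k-l)$. By mean-square limits this defines $Gx$ for every filter $G\in L^2(F_x)$. The process $Gx$ is a function of $x$ and has spectral measure $|G|^2F_x$.

**Definition 1.** Let $T$ be a tree on the nodes $1,\dots,n$, with arbitrarily oriented arcs. Each arc $p\to j$ carries a filter $H_{jp}$ with $\lambda\{H_{jp}\ne0\}>0$. A *tree network* is the system
$$X_j=\sum_{p\to j}H_{jp}X_p+\varrho_j,\qquad j=1,\dots,n,$$
where the noises $\varrho_j$ are mutually uncorrelated at all lags. Precisely, let $G_{ij}$ be the product of the filters along the directed path from $j$ to $i$, with $G_{ii}=1$ and $G_{ij}=0$ if there is no such path. We require $G_{ij}\in L^2(F_{\varrho_j})$ and set
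$$X_i=\sum_jG_{ij}\varrho_j. \tag{1}$$
The network is *well-posed* if $\Phi_{\varrho_j}>0$ almost everywhere for all $j$.

When every node has at most one parent, this is the Linear Cascade Model Tree (LCMT) of [1]. The condition on $H_{jp}$ is implicit there, since a null link cannot be located. The coherence distance of [1] is given by
$$d(x,y)^2=\int\Big(1-\frac{|\Phi_{xy}|^2}{\Phi_x\Phi_y}\Big)d\lambda .$$

**Definition 2.** A process $x$ is *unpredictable* if, almost surely, there is a time $k$ at which the conditional law of $x(k)$ given $x(k-1),x(k-2),\dots$ is not a point mass.

For an ergodic process this just means that $x(0)$ is not a function of the past. The sum of any stationary process and an independent, nonconstant i.i.d. sequence is unpredictable.

**Definition 3.** A tree network is *regular* if its noises are pairwise independent and each $\varrho_j$ is either unpredictable, or Gaussian with $\Phi_{\varrho_j}>0$ almost everywhere.

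In particular, every well-posed network with jointly Gaussian noises is regular.

We use Bartlett's estimator. Split the first $t=mN$ samples into $N$ blocks of length $m$, where
$$m=2^r,\qquad N\ge r^2,\qquad r\ge1. \tag{2}$$
Let $D_x(\omega)\in\mathbb C^N$ have entries $t^{-1/2}\sum_{s=0}^{m-1}x(bm+s)e^{-\mathrm is\omega}$, for $0\le b<N$. With the convention $0/0=0$, define
$$\hat\Phi_{xy}=D_x^*D_y,\quad \hat\Phi_x=\|D_x\|^2,\quad \hat C_{xy}=\frac{|\hat\Phi_{xy}|^2}{\hat\Phi_x\hat\Phi_y},\quad \hat d(x,y)^2=\int(1-\hat C_{xy})\,d\lambda .$$
Limits of these quantities are taken as $r\to\infty$, uniformly over $N\ge r^2$. The word "eventually" has the same meaning.

We write $f\approx g$ if, almost surely, $\lambda\{\|f-g\|>\varepsilon\}\to0$ for all $\varepsilon>0$. By Parseval's identity and Birkhoff's theorem, almost surely
$$\int\hat\Phi_x\,d\lambda=\frac1t\sum_{k=0}^{t-1}x(k)^2\to\Pi_x\doteq E[x(0)^2\mid\mathcal I]<\infty. \tag{3}$$
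Hence $\limsup\lambda\{\|D_x\|>K\}\le\Pi_x/K^2$. It follows that the relation $\approx$ is preserved under products with $D_x$, as well as with any fixed filter.

## III. Main result

The proof needs three lemmas on the estimator and one on the tree. The first says that filtering commutes with the block transform, however irregular the filter is.

**Lemma 4.** *If $G\in L^2(F_x)$ is a filter, then $D_{Gx}\approx GD_x$. In particular, $D_v\approx0$ whenever $F_v$ is singular with respect to $\lambda$.*

*Proof.* First let $G=e^{-\mathrm il\omega}$ and $m>2|l|$. In each entry of $D_{Gx}-GD_x$ all terms cancel except $2|l|$ of them, which involve samples near the two ends of the block. Let $J$ be the set of integers within distance $|l|$ of $\{0,m,\dots,Nm\}$. For every integer $M$,
$$\int\|D_{Gx}-GD_x\|^2d\lambda\le\frac2t\sum_{k\in J}x(k)^2\le\frac{2M|J|}{t}+\frac2t\sum_{k=-|l|}^{t+|l|}x(k)^2\,1_{\{x(k)^2>M\}}.$$
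Since $|J|/t\to0$, the upper limit is at most $2E[x(0)^21_{\{x(0)^2>M\}}\mid\mathcal I]$. This tends to zero almost surely as $M\to\infty$. By linearity, the claim holds for trigonometric polynomials.

A general $G$ belongs to $L^2(\nu)$ for the finite symmetric measure $\nu=F_x+(1+|G|^2)^{-1}\lambda$. Choose trigonometric polynomials $P_q$ with real coefficients such that $\sum_q\|G-P_q\|^2_{L^2(\nu)}<\infty$. Then $P_q\to G$ $\lambda$-almost everywhere. Moreover, the variables $\beta_q=\Pi_{(G-P_q)x}$ have summable expectations, so $\beta_q\to0$ almost surely. Write
$$D_{Gx}-GD_x=D_{(G-P_q)x}+(D_{P_qx}-P_qD_x)+(P_q-G)D_x .$$
By (3) and the polynomial case,
$$\limsup\lambda\{\|D_{Gx}-GD_x\|>3\varepsilon\}\le\frac{\beta_q}{\varepsilon^2}+\lambda\Big\{|P_q-G|>\frac\varepsilon K\Big\}+\frac{\Pi_x}{K^2}.$$
Let $q\to\infty$ and then $K\to\infty$.

For the last claim, note that $v=1_Sv$ for a symmetric $\lambda$-null set $S$. ∎

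**Lemma 5.** *(a) If $x$ and $y$ are independent, then $\hat\Phi_{xy}\approx0$. (b) If $x$ is Gaussian, then $\hat\Phi_x\approx\Phi_x$.*

*Proof.* In case (b) put $y=x$. Assume first that $F_x,F_y\le M\lambda$. Let
$$\xi_b(\omega)=m^{-1/2}\sum_{s=0}^{m-1}x(bm+s)e^{-\mathrm is\omega},$$
and define $\xi_b'$ from $y$ in the same way. The blocks are disjoint, so $E|\sum_bc_b\xi_b|^2\le M\sum_b|c_b|^2$ for all complex $c_b$. Thus the matrices $(E[\xi_b\xi_{b'}^*])$ and $(E[\xi_b\xi_{b'}])$ have operator norm at most $M$. Their restrictions to a finite index set $J$ have squared Frobenius norm at most $M^2|J|$. The same holds for $\xi'$.

Set $Z_b=\xi_b^*\xi_b'$ in case (a) and $Z_b=|\xi_b|^2-E|\xi_b|^2$ in case (b). Independence and the Gaussian fourth moment formula give, respectively,
$$E[Z_bZ_{b'}^*]=E[\xi_b^*\xi_{b'}]\,E[\xi_b'(\xi_{b'}')^*],\qquad E[Z_bZ_{b'}]=|E[\xi_b\xi_{b'}^*]|^2+|E[\xi_b\xi_{b'}]|^2 .$$
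In both cases, $E\|\sum_{b\in J}Z_b\|_{L^2(\lambda)}^2\le2M^2|J|$.

We now use the classical Rademacher–Menshov argument. For $N\le2^l$, the sum $S_N=\sum_{b<N}Z_b$ splits into sums over dyadic intervals, at most one of each of the $l+1$ possible lengths. The Cauchy–Schwarz inequality gives
$$E\max_{N\le2^l}\|S_N\|_{L^2(\lambda)}^2\le2M^2(l+1)^22^l .$$
Grouping the values $2^{l-1}<N\le2^l$, we obtain
$$E\sum_r\sup_{N\ge r^2}\Big\|\frac{S_N}N\Big\|_{L^2(\lambda)}^2\le8M^2\sum_r\sum_{l:\,2^l\ge r^2}\frac{(l+1)^2}{2^l}\le8M^2\sum_l\frac{(l+1)^2}{2^{l/2}}<\infty .$$
Therefore $S_N/N\approx0$, which is (a). It also gives (b), because $E|\xi_b|^2$ is the Fejér mean of $\Phi_x$ and converges to $\Phi_x$ in $L^1$.

In general, remove from $\{\Phi_x\le M,\ \Phi_y\le M\}$ a symmetric null set carrying the singular parts of $F_x$ and $F_y$. Call the result $B_M$. The case just proved applies to $1_{B_M}x$ and $1_{B_M}y$. By Lemma 4, their estimated cross-spectrum is $\approx1_{B_M}\hat\Phi_{xy}$. So both claims hold on $B_M$, and $\lambda(B_M)\to1$ as $M\to\infty$. ∎

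Without Gaussianity, convergence of $\hat\Phi_x$ is replaced by the following lower bound, which is the key step. The principle that innovations keep a regression excited is familiar from least squares theory [7]. Here it is combined with the Szegő–Kolmogorov formula [8]: for $f$ even, continuous and positive,
$$\exp\int\log f\,d\lambda=\inf_P\int|P|^2f\,d\lambda, \tag{4}$$
where $P=1+\sum_{l\ge1}a_le^{-\mathrm il\omega}$ ranges over polynomials with real coefficients.

**Lemma 6.** *Let $x$ be unpredictable, or Gaussian with $\Phi_x>0$ almost everywhere. Then, almost surely,*
$$\lim_{\eta\downarrow0}\ \limsup\ \lambda\{\hat\Phi_x\le\eta\}=0 .$$

*Proof.* The Gaussian case follows from Lemma 5(b). Let $x$ be unpredictable, and let $\mu_k$ be the conditional law of $x(k)$ given its past $\mathcal F_{k-1}$.

*Step 1: uncertain times have positive frequency.* For rational $\delta\in(0,1)$, let $\chi_\delta(k)$ be the indicator that every open interval of length $2\delta$ has $\mu_k$-mass at most $1-\delta$. It suffices to test intervals with rational centers, so $\chi_\delta(k)$ is $\mathcal F_{k-1}$-measurable.

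As $\delta\downarrow0$, $\chi_\delta(0)$ increases to the indicator $\chi(0)$ that $\mu_0$ is not a point mass. On the invariant event $\{E[\chi(0)\mid\mathcal I]=0\}$, every $\mu_k$ is almost surely a point mass, so this event is null. Hence, almost surely, some rational $\delta$ satisfies $E[\chi_\delta(0)\mid\mathcal I]>\delta$. For that $\delta$, Birkhoff's theorem gives eventually
$$\sum_{k=0}^{t-1}\chi_\delta(k)\ge\delta t. \tag{5}$$

*Step 2: no bounded predictor fits the record.* For $a\in[-m,m]^{m-1}$ and $k=bm+s$ with $0\le s<m$, put
$$x_a(k)=x(k)+\sum_{l=1}^sa_lx(k-l).$$
Fix $a$ and $\delta$. Since $x_a(k)-x(k)$ is $\mathcal F_{k-1}$-measurable,
$$\Pr(|x_a(k)|\ge\delta\mid\mathcal F_{k-1})\ge\delta\chi_\delta(k).$$
By Azuma's inequality for martingale differences bounded by one, the bound
$$\sum_{k=0}^{t-1}1_{\{|x_a(k)|\ge\delta\}}\ge\delta\sum_{k=0}^{t-1}\chi_\delta(k)-\frac{\delta^2t}2 \tag{6}$$
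fails with probability at most $e^{-\delta^4t/8}$.

At most $(3m^3)^m$ vectors $a$ have all their entries in $m^{-2}\mathbb Z$. Since $\log(3m^3)=O(r)$,
$$\sum_r\sum_{N\ge r^2}(3m^3)^me^{-\delta^4mN/8}<\infty .$$
By the Borel–Cantelli lemma, almost surely and for each rational $\delta$, (6) eventually holds on the whole grid. For the $\delta$ of (5), this gives $t^{-1}\sum_kx_a(k)^2\ge\delta^4/2$ on the grid.

Rounding an arbitrary $a$ to the grid changes the root mean square of $x_a$ by at most $m^{-1}(t^{-1}\sum_kx(k)^2)^{1/2}$, which tends to zero. So, eventually,
$$\frac1t\sum_{k=0}^{t-1}x_a(k)^2\ge c\doteq\frac{\delta^4}4\qquad\text{for all }a\in[-m,m]^{m-1}. \tag{7}$$

*Step 3: passage to frequencies.* Fix $\eta\in(0,1/2)$ and take any $P$ as in (4). For $s<m$, the coefficient of $e^{-\mathrm is\omega}$ in the $b$-th entry of $PD_x$ is $t^{-1/2}x_a(bm+s)$.

If all $|a_l|\le m$, then Parseval's identity and (7) give $\int|P|^2\hat\Phi_x\,d\lambda\ge c$. Otherwise $\eta\int|P|^2d\lambda\ge\eta m^2$, which eventually exceeds $c$. Applying (4) to $\hat\Phi_x+\eta$, we get eventually
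$$\int\log(\hat\Phi_x+\eta)\,d\lambda\ge\log c .$$
The integrand is at most $\log(2\eta)$ where $\hat\Phi_x\le\eta$, and at most $\hat\Phi_x$ elsewhere. By (3),
$$\limsup\lambda\{\hat\Phi_x\le\eta\}\le\frac{\Pi_x+\log(1/c)}{\log(1/(2\eta))}.$$
Since $c$ does not depend on $\eta$, the lemma follows. ∎

The last lemma is a quantitative form of the coherence inequalities in [1], [2], with the noise levels left free. For $\sigma\in(0,\infty)^n$, define
$$\Psi_{ik}(\omega,\sigma)=\sum_jG_{ij}(\omega)^*G_{kj}(\omega)\,\sigma_j,\qquad c_{ik}=\frac{|\Psi_{ik}|^2}{\Psi_{ii}\Psi_{kk}}\in[0,1].$$

**Lemma 7.** *Let $i,k$ be distinct nonadjacent nodes, and let $p\to j$ be an arc on the path between them. Then $c_{pj}\ge c_{ik}$. If moreover $\sigma\in[1/K,K]^n$ and all entries of $G(\omega)$ have modulus at most $K$, then*
$$c_{pj}-c_{ik}\ge\frac{|H_{jp}(\omega)|^2}{n^2K^8}.$$

*Proof.* Count each node among its own ancestors, and consider any two distinct nodes $i,k$. If they have no common ancestor, then $c_{ik}=0$.

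Otherwise the path between them has the form $i\leftarrow\cdots\leftarrow a\to\cdots\to k$, where $a$ may be an endpoint. Their common ancestors are exactly the ancestors $l$ of $a$, and for these $G_{il}=G_{ia}G_{al}$ and $G_{kl}=G_{ka}G_{al}$. Hence $\Psi_{ik}=G_{ia}^*G_{ka}\Psi_{aa}$, and
$$c_{ik}=\frac{|G_{ia}|^2\Psi_{aa}}{\Psi_{ii}}\cdot\frac{|G_{ka}|^2\Psi_{aa}}{\Psi_{kk}} .$$
For a single arc this reads $c_{pj}=|H_{jp}|^2\Psi_{pp}/\Psi_{jj}$. By telescoping, $c_{ik}$ is the product of the values of $c$ on the arcs of the path.

In either case, if $p'\to j'$ is a second arc of the path, then
$$c_{pj}-c_{ik}\ge c_{pj}(1-c_{p'j'})\ge0 .$$
Since $\Psi_{j'j'}\ge\sigma_{j'}+|H_{j'p'}|^2\Psi_{p'p'}$, we have $1-c_{p'j'}\ge\sigma_{j'}/\Psi_{j'j'}$. Under the additional hypotheses, $1/K\le\Psi_{ll}\le nK^3$ for all $l$. Thus $c_{pj}\ge|H_{jp}|^2/(nK^4)$ and $1-c_{p'j'}\ge1/(nK^4)$. ∎

We can now prove the identification theorem. It allows the measurements to be corrupted by disturbances with singular spectrum, such as periodic components. These may depend on each other and on the noises.

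**Theorem 8.** *Consider a regular tree network with topology $T$. Suppose that $Y_i=X_i+v_i$ is observed, where each $F_{v_i}$ is singular with respect to $\lambda$ (for instance $v_i=0$).*

*Almost surely, there exist $\gamma>0$ and $r_0$, depending on the realization, such that the following holds for all $r\ge r_0$ and $N\ge r^2$. For all distinct nonadjacent nodes $i,k$ and every arc $p\to j$ on the path between them,*
$$\hat d(Y_i,Y_k)^2\ge\hat d(Y_p,Y_j)^2+\gamma. \tag{8}$$
*Consequently, the undirected tree $T$ is the unique MST for the weights $\hat d$.*

*Proof.* By (1) and Lemma 4, $D_{Y_i}\approx\sum_jG_{ij}D_{\varrho_j}$. Put $\hat\sigma=(\hat\Phi_{\varrho_1},\dots,\hat\Phi_{\varrho_n})$. Lemma 5(a) removes the cross terms, so for all $i,k$,
$$\hat\Phi_{Y_iY_k}\approx\sum_{j,l}G_{ij}^*G_{kl}\hat\Phi_{\varrho_j\varrho_l}\approx\Psi_{ik}(\omega,\hat\sigma(\omega)). \tag{9}$$

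Let $\Omega_K$ be the set of frequencies where $\hat\sigma\in[1/K,K]^n$ and all entries of $G$ have modulus at most $K$. By (3) and Lemma 6, almost surely
$$\lim_{K\to\infty}\ \limsup\ \lambda(\Omega_K^c)=0. \tag{10}$$
Define $\tilde c_{ik}(\omega)=c_{ik}(\omega,\hat\sigma(\omega))$, with value $0$ where some $\hat\sigma_j$ vanishes. On $\Omega_K$ the entries of $\Psi$ are bounded by $nK^3$ and its diagonal entries are at least $1/K$. Coherence is uniformly continuous near such matrices, so (9) and (10) imply $\hat C_{Y_iY_k}\approx\tilde c_{ik}$. Both sides lie in $[0,1]$, hence almost surely
$$\int|\hat C_{Y_iY_k}-\tilde c_{ik}|\,d\lambda\to0. \tag{11}$$

Choose $h,\varepsilon>0$ such that $\lambda\{|H_{jp}|\ge h\}\ge2\varepsilon$ for every arc. By (10), choose $K$ such that eventually $\lambda(\Omega_K^c)\le\varepsilon$. For $i,k,p,j$ as in the statement, Lemma 7 gives eventually
$$\int(\tilde c_{pj}-\tilde c_{ik})\,d\lambda\ge\frac{\varepsilon h^2}{n^2K^8}\doteq2\gamma .$$
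Together with (11), this proves (8).

Finally, any spanning tree $\bar T\ne T$ contains an edge $\{i,k\}$ that is not in $T$. Deleting it splits $\bar T$ into two parts, and some arc on the path from $i$ to $k$ in $T$ reconnects them. By (8) that arc is strictly lighter, so $\bar T$ is not minimal. ∎

For a record of length $\tau$, condition (2) holds with $N=\lfloor\tau/m\rfloor$ for every power of two $m$ with $2\le m\le\tau/(\log_2\tau)^2$. Any such choice with $m\to\infty$ is therefore strongly consistent, even if it depends on the data.

## IV. Counterexamples

The examples below use noises that are white, but that imitate processes with line spectra over arbitrarily long horizons. Deceiving an estimator along a sequence of horizons is a known technique for ergodic processes; see [9] and its references. We implement it through Baire's theorem, in the tradition of [10]. We use two standard facts [11]: a finite family of independent weakly mixing processes is jointly ergodic, and a Gaussian process with nonatomic spectral measure is weakly mixing.

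Let $\mathcal W$ be the set of stationary laws on $\{-1,1\}^{\mathbb Z}$ that are white and invariant under a global change of sign. With the weak topology it is a nonempty compact metrizable space.

Given a zero-mean stationary law $\mathsf Q$ and $h\in(0,1)$, define its *restart* $\mathsf Q^h$ as follows. Cut the time axis between consecutive integers, independently with probability $h$, and run independent copies of $\mathsf Q$ on the pieces. This law is stationary, and its covariance at lag $k$ is that of $\mathsf Q$ multiplied by $(1-h)^{|k|}$. It is mixing, since distant windows are separated by a cut with probability tending to one. Also $\mathsf Q^h\to\mathsf Q$ as $h\to0$.

**Lemma 9.** *(a) The weakly mixing laws form a dense $G_\delta$ subset of $\mathcal W$.*

*(b) A dense subset of $\mathcal W$ consists of mixtures $\mathsf Q=\int\mathsf Q_\alpha\,d\pi(\alpha)$ with the following properties. Each $\mathsf Q_\alpha$ is stationary and sign-symmetric, and its spectral measure is carried by a countable symmetric set $\Lambda_\alpha$. For independent $\alpha,\alpha'$, the sets $\Lambda_\alpha$ and $\Lambda_{\alpha'}$ are almost surely disjoint.*

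*Proof.* (a) Restarts give density. For each pair of cylinder events, consider the Cesàro means of their squared lagged covariances. These means converge by Wiener's theorem, and weak mixing means that all the limits are zero. Each mean is continuous in the law, so the vanishing of their lower limits is a $G_\delta$ condition.

(b) Fix $\mathsf P\in\mathcal W$ and an integer $L$. Draw independently a block $B=(B_0,\dots,B_{L-1})$ from $\mathsf P$, angles $\theta,\varphi$ uniform on $[0,2\pi)$, and $\Delta$ uniform on $\{0,\dots,L-1\}$. For $k+\Delta=bL+s$ with $0\le s<L$, set
$$e(k)=B_s\,\operatorname{sgn}\cos(\theta b+\varphi).$$
Let $\mathsf Q$ be the law of $e$, and let $\mathsf Q_\alpha$ be its conditional law given $\alpha=(B,\theta)$. Each $\mathsf Q_\alpha$ is stationary and sign-symmetric.

Expand $\operatorname{sgn}\cos$ in its Fourier series, which has only odd harmonics $l$. As a function of $k$, $B_se^{\mathrm il\theta b}$ is $e^{\mathrm il\theta k/L}$ times an $L$-periodic sequence. So we may take
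$$\Lambda_\alpha=\{(l\theta+2\pi q)/L:\ l\text{ odd},\ q\in\mathbb Z\}\pmod{2\pi}.$$
For independent uniform angles these sets are almost surely disjoint.

Under $\mathsf Q$, the signs of two different blocks are independent and centered, so $\mathsf Q$ is white. A window of length $w$ falls within one block with probability at least $1-w/L$, and it then has the same law as under $\mathsf P$. Thus $\mathsf Q\to\mathsf P$ as $L\to\infty$. ∎

The first consequence is that the distance cannot be estimated throughout the class covered by Theorem 8.

**Theorem 10.** *For each $t$, let $\tilde d_t$ be any statistic of the first $t$ samples. There is an ergodic regular network $X_1=\varrho_1$, $X_2=X_1+\varrho_2$, whose noises have absolutely continuous spectra with continuous positive densities, for which $\tilde d_t$ does not converge in probability to $d(X_1,X_2)$.*

*Proof.* Suppose that $\tilde d_t$ is consistent for all such networks. Take $\varrho_1=e+z_1$ and $\varrho_2=z_2$, where $e$ is a sign process, $z_1,z_2$ are standard Gaussian white noises, and the three are independent. This network is regular, and
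$$d(X_1,X_2)^2=\int\frac{d\lambda}{2+\Phi_e}.$$
Let $g_t(\mathsf P)=\Pr(\tilde d_t^{\,2}>2/5)$ when $e$ has law $\mathsf P$. This is continuous in $\mathsf P$, so the sets
$$U_q=\bigcup_{t\ge q}\{\mathsf P\in\mathcal W:\ g_t(\mathsf P)>1-1/q\} \tag{12}$$
are open.

To see that $U_q$ is dense, take $\mathsf Q$ as in Lemma 9(b). The mixtures $\mathsf R_h=\int\mathsf Q_\alpha^h\,d\pi$ belong to $\mathcal W$ and tend to $\mathsf Q$ as $h\to0$. Each $\mathsf Q_\alpha^h$ is mixing, and its spectral density is the Poisson integral, at radius $1-h$, of an atomic measure. This density is continuous, and by Fatou's theorem it tends to zero almost everywhere as $h\to0$. Hence $d^2\to1/2$ for each $\alpha$.

For small $h$ we therefore have $\pi\{\alpha:d^2>2/5\}>1-1/q$. Consistency under each $\mathsf Q_\alpha^h$ then gives $\mathsf R_h\in U_q$.

By Baire's theorem and Lemma 9(a), some weakly mixing $\mathsf P\in\mathcal W$ lies in every $U_q$. Its network is ergodic, has white noises, and has $d^2=1/3$. Yet $\limsup_tg_t(\mathsf P)=1$, a contradiction. ∎

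The second consequence concerns the hypotheses of Theorem 8. Independence cannot be weakened to absence of correlation, and unpredictability cannot be weakened to well-posedness, even for ergodic signals.

**Theorem 11.** *Consider any procedure that returns the true topology with probability tending to one on every regular network with three nodes. For each of the following two kinds, there is an ergodic well-posed LCMT $1\to2\to3$ on which the probability of returning the wrong tree $1-3-2$ has upper limit one:*

*(a) the links are unit gains, and the noises are white, unpredictable and mutually uncorrelated;*

*(b) the noises are mutually independent.*

*Proof.* Let
$$\Sigma=\begin{pmatrix}2&1&1\\1&2&1\\1&1&1\end{pmatrix},\qquad A=\begin{pmatrix}1&0&0\\1&1&0\\1&1&1\end{pmatrix}.$$
We first describe a family of regular networks with topology $1-3-2$. Let
$$X=Z+\sum_lu_ly_l, \tag{13}$$
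where the sum is finite and:

- $Z$ is Gaussian white noise with covariance $\varepsilon\Sigma$, for some $\varepsilon>0$;
- the $y_l$ are scalar processes, jointly independent of $Z$, with spectral measures carried by disjoint symmetric $\lambda$-null sets $S_l$;
- the vectors $u_l\in\mathbb R^3$ have $u_{l,3}\ne0$.

For $i=1,2$, set $H_{i3}=u_{l,i}/u_{l,3}$ on $S_l$ and $H_{i3}=1$ elsewhere. Then $X_i-H_{i3}X_3=Z_i-Z_3$. The noises $Z_1-Z_3$, $Z_2-Z_3$ and $X_3$ are independent and unpredictable. So (13) is a regular network with arcs $3\to1$ and $3\to2$.

Below, $g_t$ is the probability of returning $1-3-2$ from $t$ samples. The vector $e=(e_1,e_2,e_3)$ has independent components with a common law $\mathsf P\in\mathcal W$.

*Case (a).* Choose $\kappa$ such that $\kappa AA^*-\Sigma$ is positive definite, and factor this matrix as $UU^*$ with $U$ real. After multiplication on the right by a generic orthogonal matrix, $U$ has no zero entry. Put $X=Z+Ue$, with $\varepsilon=1$ and $Z$ independent of $e$.

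The vector $A^{-1}X=(X_1,\,X_2-X_1,\,X_3-X_2)$ is white with covariance $\kappa I$. Each component contains an independent nondegenerate Gaussian i.i.d. term. Thus $X$ is an LCMT of kind (a), and it is ergodic if $\mathsf P$ is weakly mixing.

If $\mathsf P$ is as in Lemma 9(b), then $X$ has the form (13) conditionally on the three parameters $\alpha$. So $g_t(\mathsf P)\to1$ on a dense set of laws. Since $g_t$ is continuous, the sets (12) are open and dense. Baire's theorem gives a weakly mixing $\mathsf P$ with $\limsup_tg_t(\mathsf P)=1$.

*Case (b).* Factor $\Sigma=VV^*$, where $V$ is real and has no zero entry. Let $\mathcal M$ be the compact space of symmetric probability measures on the circle. For $(\mathsf P,\mu)\in\mathcal W\times\mathcal M^3$, put
$$X=Ae+V\zeta,$$
where $\zeta_1,\zeta_2,\zeta_3$ are Gaussian with spectral measures $\mu_1,\mu_2,\mu_3$, independent of each other and of $e$.

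Call $\mu$ *generic* if its components are nonatomic and $\mu_1,\mu_2,\mu_3,\lambda$ are pairwise singular. Generic triples form a dense $G_\delta$ set, as the intersection of two such sets:

- Two measures $\nu,\nu'$ are singular exactly when $\inf_f\big(\int f\,d\nu+\int(1-f)\,d\nu'\big)=0$, over continuous $f$ with values in $[0,1]$. This infimum is upper semicontinuous, and triples with disjoint finite supports are dense.
- The mass of the largest atom is upper semicontinuous, and absolutely continuous triples are dense.

Let $\mu$ be generic and $\mathsf P$ weakly mixing. Then $X$ is ergodic. Let $S_1,S_2,S_3$ be disjoint symmetric null sets carrying $\mu_1,\mu_2,\mu_3$. For $i=2,3$, set $H_{i,i-1}=V_{ij}/V_{i-1,j}$ on $S_j$ and $H_{i,i-1}=1$ elsewhere. The white processes $e_j$ are unaffected by the values of a filter on null sets, so $X_i=H_{i,i-1}X_{i-1}+e_i$. The noises $X_1,e_2,e_3$ are independent, and each has $\Phi\equiv1$. Thus $X$ is a well-posed LCMT of kind (b).

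Now consider the points where $\mathsf P$ is as in Lemma 9(b) and $\mu_j=\varepsilon\lambda+(1-\varepsilon)\nu_j$, with $\nu$ generic and $0<\varepsilon<1$. These points are dense. At each of them $X$ has the form (13), conditionally on the three parameters $\alpha$, so $g_t\to1$.

At such a point the covariance of $\zeta$ on any finite window is nonsingular. The law of that window is therefore continuous there in total variation, and so each $g_t$ is continuous there. It follows that, for every $q$, the set $\bigcup_{t\ge q}\{g_t>1-1/q\}$ has dense interior in $\mathcal W\times\mathcal M^3$. Baire's theorem gives a weakly mixing $\mathsf P$ and a generic $\mu$ with $\limsup_tg_t=1$. ∎

By Theorem 8, Theorem 11 applies in particular to the coherence MST with any deterministic choice of $m\to\infty$ satisfying (2). Case (a) thus shows that the second-order hypotheses of [1], even with ergodicity, do not by themselves ensure that this procedure succeeds on data.

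## V. Conclusions

The coherence MST, computed from Bartlett's estimator, almost surely identifies every regular tree network from one sufficiently long record. The class is broad enough that no estimator of the coherence distance is consistent on it. What persists is the ordering of the distances along each path, and this determines the tree. If either independence or unpredictability is removed from the hypotheses, no procedure retains the guarantee.
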